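# Minimax-Regret Sample Selection under Bounded Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** When treatment effects in different groups are unrelated, the minimax-regret trial enrolls each group in proportion to the $2/3$ power of its population share, and so oversamples minorities. We study the same problem, with Gaussian outcomes of known variance and non-sequential designs, when the effects lie within a known distance $h$ of an unknown common value. Distance is measured in a population $L^q$ norm with $2\le q\le\infty$. We construct an allocation and a shrinkage rule that match the minimax regret of budget $N$ once $\sqrt N$ is increased by $2.1\sigma/h$, where $\sigma$ is the largest noise level. This holds for any number of groups and any population shares. It also determines the sample shares of every minimax-regret design up to squared Hellinger distance $O(\sigma/(h\sqrt N))$. The solution can undersample minorities. For $G$ groups of comparable size, with equal variances and $q=\infty$, the optimal exponent on the population share is exactly $1$ when $Nh^2/\sigma^2\le0.11$, tends to $2$ when $1\ll Nh^2/\sigma^2\ll G$, and is exactly $2/3$ once $Nh^2/\sigma^2$ exceeds a multiple of $G$.

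## 1 Introduction

A trial that informs treatment decisions for several groups must divide its participants among them. Its designer usually expects the treatment effect to vary across groups, but only within limits, so that each participant carries some information about everyone else. Whom should such a trial enroll? Does concern for welfare still favor small groups once they can borrow evidence from large ones?

Hu, Zhu, Brunskill and Wager (2024) solve two extreme versions of this problem. If the effects are unrestricted and each group receives its own decision, the minimax-regret design samples a group with population share $\alpha_g$ in proportion to $\alpha_g^{2/3}$. If one decision must be made for everyone from the pooled difference in means, it samples in proportion to $\alpha_g$. They explore information sharing numerically, using Gaussian priors. Their main example gives allocations between these two rules, while an underpowered example favors the majority.

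This paper treats information sharing within the minimax-regret framework. There are $G$ groups, a budget of $N$ participants, and Gaussian outcomes with known noise levels at most $\sigma$. The effects differ from an unknown common value by at most $h$, in root mean square, in the worst group, or in any $L^q$ norm between these. The decision for each group may use all the data.

Our main result, Theorem 2.1, reduces this problem to a convex program. The reduction costs at most $2.1\sigma/h$ in $\sqrt N$, whatever the number and sizes of the groups, and a cost of this order is unavoidable. The theorem also locates the exact minimax-regret allocations whenever $h$ is large relative to $\sigma/\sqrt N$, the standard error scale of the whole trial.

One might expect these allocations to move from $\alpha_g$ to $\alpha_g^{2/3}$ as $h$ grows. They first move in the opposite direction. With equal variances, groups of comparable size and $q=\infty$, the optimal allocation passes through the sequence

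$$
n_g\propto\alpha_g,\qquad n_g\propto\alpha_g^{2},\qquad n_g\propto\alpha_g^{2/3}.
$$

The first and last are exact in finite samples. The second holds asymptotically when $1\ll Nh^2/\sigma^2\ll G$. This is the situation of a trial that can resolve an effect of size $h$ in the population but not in any single group. In that situation minimax regret *undersamples* minorities.

Section 2 gives the main theorem, Section 3 derives the three selections, and Section 4 works through an example. Section 5 replaces the common value by an arbitrary linear model in group covariates.

### 1.1 Related work

Minimax-regret treatment choice with covariates goes back to Manski (2004), and Manski and Tetenov (2016) apply the criterion to trial size. Stoye (2009) shows that, without restrictions across groups, a minimax-regret rule can use only each group's own data. Koch et al. (2026) reach a similar conclusion for many weak signals. Shahverdikondori et al. (2026) extend the $2/3$ rule to many treatments and show that it is rate-optimal among sequential designs, again for unrelated groups. Li et al. (2026) find that the best sample composition depends on the budget when adoption requires statistical significance. Our results show that it also does so under minimax regret.

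The closest work on bounded heterogeneity is Stoye (2012), who shows that pooling remains minimax-regret when covariates have a sufficiently small effect. Theorem 3.1 is a Gaussian design version of that finding with an exact threshold. Our main results concern the range in which the groups should be partially pooled. Ishihara and Kitagawa (2021) and Yata (2021) study a single binary decision under restrictions that link several effects, and Montiel Olea et al. (2024) study site selection under such restrictions. We are not aware of earlier sharp results on sample allocation for many partially pooled decisions.

Our proof borrows two ideas. One is the hardest-rectangle argument for quadratically convex sets of Donoho, Liu and MacGibbon (1990). The other is the bound of Ishihara and Kitagawa (2021) on the regret of a linear rule in terms of its bias and standard deviation. The new step is Lemma 2.3, which bounds regret by a quadratic in the bias, with equality at the least favorable effects. The resulting rule has the form of the small-area estimator of Fay and Herriot (1979), with different weights.

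## 2 Minimax-Regret Sample Selection with Related Groups

The groups $g=1,\dots,G$ have shares $\alpha_g>0$ that sum to one. The experimenter chooses a sample selection in

$$
\mathcal N=\Big\{\mathbf n\in\mathbb R_{\ge0}^G:\ \sum_g n_g\le N\Big\}
$$

and randomizes 1:1 within each group. This yields independent differences in means

$$
Y_g\sim N(\tau_g,\ \sigma_g^2/n_g),
$$

with no observation if $n_g=0$. The $\sigma_g>0$ are known, and $\sigma=\max_g\sigma_g$. This is the model of Hu et al. (2024), with $\sigma_g^2=2(s_{0,g}^2+s_{1,g}^2)$ in their notation. We allow real sample sizes and discuss rounding at the end of the section.

A decision rule $\delta$ maps the data to a treatment probability $\delta_g\in[0,1]$ for each group. Its expected regret is

$$
R(\mathbf n,\delta,\tau)=\sum_g\alpha_g\big(\tau_g^+-\tau_g\,\mathbb E_\tau[\delta_g]\big).
$$

Let $\|x\|_q=(\sum_g\alpha_g|x_g|^q)^{1/q}$ and $\|x\|_\infty=\max_g|x_g|$. Throughout, $h>0$ and $q\in[2,\infty]$ are known, and the effects lie in

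$$
\Theta=\Big\{\tau\in\mathbb R^G:\ \min_{c\in\mathbb R}\|\tau-c\mathbf 1\|_q\le h\Big\}.
$$

For $q=2$, the standard deviation of the effects across the population is at most $h$. For $q=\infty$, no two effects differ by more than $2h$. The average effect is unrestricted.

**Definition 1.** The worst-case regret of a selection is $H(\mathbf n)=\inf_\delta\sup_{\tau\in\Theta}R(\mathbf n,\delta,\tau)$. A selection is *minimax-regret* if it attains $H^*(N)=\inf_{\mathbf n\in\mathcal N}H(\mathbf n)$.

Both infima are attained. To see this, write rules as functions of standardized data $Z_g\sim N(\tau_g\sqrt{n_g}/\sigma_g,1)$. The rules then form a weak-\* compact set, and $R$ is jointly continuous in $(\mathbf n,\delta)$ for each $\tau$. Its supremum over $\tau$ is therefore lower semicontinuous on a compact set.

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. We compare $H$ with the benchmark

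$$
B(\mathbf n)=\max_{t\ge0,\ \|t\|_q\le h}\ \sum_g\alpha_g\,t_g\,\Phi\Big(-\frac{t_g\sqrt{n_g}}{\sigma_g}\Big),
\qquad B^*(N)=\min_{\mathbf n\in\mathcal N}B(\mathbf n).
\tag{1}
$$

We will see that $B$ is convex and has a unique minimizer $\mathbf n^\circ$. Sample shares are compared in squared Hellinger distance, $D(x,y)=\sum_g(\sqrt{x_g}-\sqrt{y_g})^2$.

**Theorem 2.1.** *In the model above, for every $q\in[2,\infty]$ and all $G$, $\alpha$, $(\sigma_g)$, $h>0$ and $N>0$,*

$$
H^*\Big(\big(\sqrt N+2.1\,\sigma/h\big)^2\Big)\ \le\ B^*(N)\ \le\ H^*(N).
\tag{2}
$$

*Let $\gamma=2.1\,\sigma/(h\sqrt N)$. If $\gamma<1$, then $H^*(N)\le B^*(N)/(1-\gamma)$, and every minimax-regret selection $\mathbf n^*$ satisfies*

$$
D(\mathbf n^*/N,\ \mathbf n^\circ/N)\le\frac{2\gamma}{1-\gamma}.
\tag{3}
$$

The proof uses two lemmas, which are proved in the supplement. Put

$$
A(u)=\frac{d}{du}\{u\Phi(-u)\}=\Phi(-u)-u\phi(u).
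$$

This function decreases from $1/2$ to $0$ on $[0,u_0]$, where $u_0\approx0.7518$, and is negative afterwards. We write $C_0=u_0\Phi(-u_0)\approx0.170$ and note that $\phi(u_0)>0.3$.

*Proof of Theorem 2.1.* For the lower bound, fix $t\ge0$ with $\|t\|_q\le h$, and let $\tau_g=\pm t_g$ with independent fair signs. This prior is supported on $\Theta$. A Bayes rule treats group $g$ when $Y_g>0$, and its Bayes regret is the sum in (1). Hence

$$
H(\mathbf n)\ge B(\mathbf n)\qquad\text{for every }\mathbf n.
\tag{4}
$$

That Bayes rule can do badly when the common value is not zero. We build a better rule from the solution of (1).

**Lemma 2.2.** *The function $B$ is convex. Its minimizer $\mathbf n^\circ$ over $\mathcal N$ is unique and has positive entries that sum to $N$. There are $\mu>0$ and $t\in(0,\infty)^G$ with $\|t\|_q\le h$ such that*

$$
u_g=t_g\sqrt{n_g^\circ}/\sigma_g\le u_0,\qquad v_g=\alpha_gA(u_g)/t_g\ge0
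$$

*have the following properties.*

*(a) $B^*(N)=\sum_g\alpha_gt_g\Phi(-u_g)$ and $2\mu n_g^\circ=\alpha_gt_gu_g\phi(u_g)$. In particular, $B^*(N)-2\mu N=\sum_gv_gt_g^2\ge0$.*

*(b) If $q=\infty$, then $t_g=h$ whenever $u_g<u_0$. If $q<\infty$, then $A(u_g)=\Lambda t_g^{q-1}$ for a common $\Lambda\ge0$. In both cases $A(u_g)/t_g\le1/(2h)$.*

*(c) $\sum_gv_gx_g^2\le\sum_gv_gt_g^2$ whenever $\|x\|_q\le h$.*

*(d) $B(\mathbf n)\ge B^*(N)+\mu N\,D(\mathbf n/N,\mathbf n^\circ/N)$ for all $\mathbf n\in\mathcal N$.*

*(e) $B^*(c^2N)\le B^*(N)+2\mu N(1/c-1)$ for $0<c\le1$.*

Define a shrinkage factor and a target standard deviation for each group:

$$
\lambda_g=\frac{u_g\phi(u_g)}{\Phi(-u_g)}\in(0,1],\qquad
\rho_g=\frac{t_g\phi(u_g)}{\Phi(-u_g)}=\frac{\lambda_g\sigma_g}{\sqrt{n_g^\circ}}.
\tag{5}
$$

By (b),

$$
\frac{1-\lambda_g}{\rho_g}=\frac{A(u_g)}{t_g\phi(u_g)}\le\omega:=\frac5{3h}.
\tag{6}
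$$

The next lemma bounds the regret from shrinking toward a point at distance $|y|$ from the truth. The bound does not depend on where the truth is.

**Lemma 2.3.** *Let $t>0$ and $0<u\le u_0$, and define $\lambda,\rho$ from $(t,u)$ as in (5). If $\tau,y\in\mathbb R$, $e\ge0$ and $T\sim N\big(\tau-(1-\lambda)y,\ (\rho+e)^2\big)$, then*

$$
\tau^+-\tau\,\mathbb P(T>0)\le t\,\Phi(-u)+\frac{A(u)}{2t}\,(y^2-t^2)+C_0e.
$$

Let $w_g=v_g/\sum_kv_k$, or $w=\alpha$ if $v=0$. With $\kappa=\omega\sigma/\sqrt N$, enroll

$$
n_g=(1+\kappa/2)\,(n_g^\circ+2\kappa Nw_g)
\tag{7}
$$

participants from group $g$. The total is

$$
N(1+\kappa/2)(1+2\kappa)\le N(1+5\kappa/4)^2\le(\sqrt N+2.1\sigma/h)^2.
$$

From the resulting data, compute

$$
T_g=\lambda_gY_g+(1-\lambda_g)\sum_kw_kY_k.
\tag{8}
$$

By (5), its variance satisfies

$$
\frac{\operatorname{Var}T_g}{\rho_g^2}
=\frac{n_g^\circ+2w_gn_g^\circ(1-\lambda_g)/\lambda_g}{n_g}
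+\frac{(1-\lambda_g)^2}{\rho_g^2}\sum_k\frac{w_k^2\sigma_k^2}{n_k}.
$$

Equations (5) and (6) give

$$
n_g^\circ(1-\lambda_g)/\lambda_g\le\omega\sigma\sqrt{n_g^\circ}\le\kappa N,
\tag{9}
$$

so the first term is at most $1/(1+\kappa/2)$. The second is at most

$$
\frac{\omega^2\sigma^2}{(1+\kappa/2)\,2\kappa N}=\frac{\kappa/2}{1+\kappa/2}.
$$

Thus $\operatorname{Var}T_g\le\rho_g^2$. Add independent centered Gaussian noise to bring the variance to exactly $\rho_g^2$, and treat group $g$ if the result is positive.

The mean of $T_g$ is $\tau_g-(1-\lambda_g)y_g$, where $y_g=\tau_g-\sum_kw_k\tau_k$. Lemma 2.3 with $e=0$, together with (a), gives

$$
R(\mathbf n,\delta,\tau)\le B^*(N)+\tfrac12\sum_gv_g(y_g^2-t_g^2).
$$

For $\tau\in\Theta$, choose $c$ with $\|\tau-c\mathbf 1\|_q\le h$. A weighted mean minimizes the weighted sum of squared deviations, so (c) yields

$$
\sum_gv_gy_g^2\le\sum_gv_g(\tau_g-c)^2\le\sum_gv_gt_g^2.
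\tag{10}
$$

The regret is therefore at most $B^*(N)$ throughout $\Theta$. With (4), this proves (2).

Now suppose $\gamma<1$. Applying (2) at the budget $(1-\gamma)^2N$, and then (e) and (a), gives

$$
H^*(N)\le B^*\big((1-\gamma)^2N\big)\le B^*(N)+\frac{2\mu N\gamma}{1-\gamma}\le\frac{B^*(N)}{1-\gamma}.
$$

By (4) and (d), a minimax-regret selection satisfies

$$
H^*(N)\ge B(\mathbf n^*)\ge B^*(N)+\mu N\,D(\mathbf n^*/N,\mathbf n^\circ/N).
$$

Comparing the last two displays proves (3). ∎

The constant $2.1$ in (2) cannot be replaced by any $c<2C_0\approx0.34$. Indeed, $B^*(N)\le h/2$, while Theorem 3.1 below gives $H^*(N')\ge C_0\sigma/\sqrt{N'}$ for equal variances. Letting $N\to0$ in (2) forces $C_0/c\le1/2$.

For $q=\infty$, parts (a) and (b) of Lemma 2.2 give the allocation explicitly:

$$
n_g^\circ=\frac{\sigma_g^2}{h^2}\Big\{\psi^{-1}\Big(\frac{c\,\alpha_g}{\sigma_g^2}\Big)\Big\}^2,
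\qquad
\psi(x)=\begin{cases}x\,e^{x^2/2},&x\le u_0,\\ x^3\,e^{u_0^2/2}/u_0^2,&x>u_0,\end{cases}
\tag{11}
$$

where $c$ is chosen to exhaust the budget. Among groups with more than $u_0^2\sigma_g^2/h^2$ participants, $n_g^\circ$ is proportional to $(\alpha_g\sigma_g)^{2/3}$. Among groups far below that level, it is approximately proportional to $\alpha_g^2/\sigma_g^2$. With equal variances, the enrollment rate $n_g^\circ/\alpha_g$ rises with $\alpha_g$ up to the threshold and falls beyond it.

The reason is that an unrestricted adversary answers a small sample with a large effect, of order $n_g^{-1/2}$, which makes it costly to neglect any group. Bounded heterogeneity removes that option. For small $n_g$, the benchmark regret in group $g$ is about $h/2-\phi(0)h^2\sqrt{n_g}/\sigma_g$. Maximizing $\sum_g\alpha_g\sqrt{n_g}/\sigma_g$ then gives the square law.

Finally, rounding every $n_g$ up to an even integer uses at most $2G$ more participants and cannot increase $H$. The same proof therefore gives the second part of Theorem 2.1 for even-integer selections, with $\gamma+2G/N$ in place of $\gamma$.

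## 3 Three Power Laws as Minimax-Regret Solutions

In this section $G\ge2$ and $\sigma_g=\sigma$ for all $g$. We write $s=\sigma/\sqrt N$. Proofs are in the supplement.

### 3.1 Proportional Selection

When heterogeneity is small, a representative sample and a joint decision are exactly optimal, even though separate decisions are allowed. Let $1/q+1/q'=1$, and for $a\in[0,1]$ define

$$
k(a)=\max_{m\in\mathbb R}m\{a-\Phi(m)\},\qquad
d(a)=\{a(1-a)^{q'}+(1-a)a^{q'}\}^{1/q'}.
$$

With $\alpha_S=\sum_{g\in S}\alpha_g$, put

$$
h_1=s\min_{\emptyset\ne S\subsetneq\{1,\dots,G\}}\frac{C_0-k(\alpha_S)}{d(\alpha_S)}.
$$

**Theorem 3.1.** *With equal variances, $h_1>0$ and $H^*(N)\ge C_0s$. Equality holds if and only if $h\le h_1$. In that case $n_g=\alpha_gN$ is the unique minimax-regret selection, and it is optimal to treat everyone exactly when $\sum_g\alpha_gY_g>0$. If $q=\infty$, then $h_1\ge2C_0s$, with equality when some set of groups has share $1/2$.*

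For $q=\infty$ and many small groups, Theorems 2.1 and 3.1 together determine the minimax regret at every level of heterogeneity.

**Theorem 3.2.** *With equal variances and $q=\infty$, for all $h>0$ and $N>0$,*

$$
\Big\{1-1.3\Big(\sum_g\alpha_g^2\Big)^{1/4}\Big\}H^*(N)\ \le\ \max\{C_0s,\ B^*(N)\}\ \le\ H^*(N).
$$

### 3.2 The Square Law and the Two-Thirds Law

Let $\pi_g^{(r)}=\alpha_g^r/\sum_k\alpha_k^r$ be the sample shares under exponent $r$, and let

$$
\zeta=\frac{Nh^2}{\sigma^2}\max_g\pi_g^{(2)},\qquad
h_2=u_0s\,\Big\|\big(1/\sqrt{\pi_g^{(2/3)}}\big)_g\Big\|_q.
$$

The quantity $\zeta$ is the squared signal-to-noise ratio of an effect of size $h$ in the largest group, under the square law.

**Theorem 3.3.** *With equal variances and $q\in[2,\infty]$:*

*(i) Every minimax-regret selection satisfies $D(\mathbf n^*/N,\pi^{(2)})\le C(\gamma+\zeta)$, where $C$ is an absolute constant.*

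*(ii) If $h\ge h_2$, then $N\pi^{(2/3)}$ is the unique minimax-regret selection.*

If the ratios $\alpha_g/\alpha_k$ stay bounded, then $\gamma+\zeta\to0$ exactly when $1\ll Nh^2/\sigma^2\ll G$, and $Nh_2^2/\sigma^2$ is of order $G$.

In the square-law range the minimax regret is close to $h/2$, and the benefit of the square law appears in the next-order term. A regret bound with relative error $\gamma$ would not identify the design throughout this range. The comparison of sample sizes in (2) is what does so.

## 4 Example: Large and Small Groups

Take $q=\infty$ and equal variances, and let half of the groups be eight times as large as the others. The small groups then make up $11.1\%$ of the population. Table 1 gives their share of the sample under (11). When $G\to\infty$ with $Nh^2/(G\sigma^2)$ fixed, $\gamma$ tends to zero. By (3), the entries are then also the limiting shares under every exact minimax-regret selection.

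| $Nh^2/(G\sigma^2)$ | near $0$ | $0.29$ | $0.54$ | $0.82$ | $\ge1.42$ |
|---|---|---|---|---|---|
| Sample share of the small groups | 1.5% | 2.6% | 7.4% | 12.7% | 20.0% |

*Table 1: Sample share of groups that make up 11.1% of the population.*

With the same population and the same bound on heterogeneity, the direction of the departure from representative sampling thus depends on the budget.

When group sizes are more unequal, ignoring the bound can be arbitrarily costly. Let one group have share $1-\eta$, and let the other $G-1$ groups divide $\eta$ equally. As $G\to\infty$ with $N$, $h$ and $\sigma$ fixed, the $2/3$ rule gives every group a vanishing sample. By (4), its worst-case regret is then at least $h/2-o(1)$. Placing the whole sample in the large group shows that $B^*(N)\le C_0s+\eta h/2$, so

$$
H^*(N)\le\frac{C_0s+\eta h/2}{1-\gamma}.
$$

The ratio of the two regrets is unbounded as $\eta$ and $\gamma$ decrease.

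## 5 Sample Selection with Covariates

Groups are often related through characteristics such as age or region. Let $V\subseteq\mathbb R^G$ be the span of $p\ge1$ group-level covariates, and consider the approximately linear model (compare Sacks and Ylvisaker, 1978)

$$
\Theta_V=\Big\{\tau:\ \min_{c\in V}\|\tau-c\|_q\le h\Big\}.
$$

Write $H_V^*(N)$ for its minimax regret. Variances may again be unequal. Let $\bar\lambda=2\mu N/B^*(N)$. By Lemma 2.2(a), this is the average of the factors $\lambda_g$, weighted by each group's contribution to $B^*(N)$.

**Theorem 5.1.** *Let $q\in[2,\infty]$ and suppose that $\beta=\sigma\sqrt p/(h\sqrt N)\le1/10$. For every subspace $V$ of dimension at most $p$,*

$$
B^*(N)\le H_V^*(N)\le(1+4\beta)B^*(N).
$$

*Every minimax-regret selection for $\Theta_V$ satisfies $D(\mathbf n^*/N,\mathbf n^\circ/N)\le8\beta/\bar\lambda$.*

The theorem places no condition on the values of the covariates. When $\beta$ is small, they do not affect the minimax regret to first order. When $\beta/\bar\lambda$ is small, they do not affect the optimal sample shares to first order either. They do enter the decision rule, which shrinks each $Y_g$ toward a weighted regression fit.

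## 6 Discussion

Table 2 collects the selections for groups of comparable size, with equal variances and $q=\infty$.

| $Nh^2/\sigma^2$ | Minimax-regret selection | Status |
|---|---|---|
| at most $4C_0^2$ | $n_g\propto\alpha_g$ | exact |
| $\gg1$ and $\ll G$ | $n_g\propto\alpha_g^2$ | asymptotic |
| of order $G$, with $G\to\infty$ | equation (11) | asymptotic |
| above a multiple of $G$ | $n_g\propto\alpha_g^{2/3}$ | exact |

*Table 2: Minimax-regret selections under bounded heterogeneity.*

In this model, the utilitarian argument for oversampling minorities depends on the trial being large enough to learn about groups individually, on the scale at which they may differ. In a smaller trial the same criterion can favor the majority. An argument for oversampling there has to draw on something else, such as an egalitarian objective or a reason to expect larger deviations in particular groups.

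Several questions remain open. We have not identified the optimal allocation when $h$ exceeds $h_1$ but $h\sqrt N/\sigma$ stays bounded, although Theorem 3.2 gives the regret there for $q=\infty$ and many small groups. The bound (3) controls the sample share of every set of groups, but not the relative error for a single very small group. We have also not treated $q<2$, unknown $h$, or sequential enrollment.

---

# Supplemental Materials

## A Proof of Theorems

### A.1 Proof of Theorem 3.1

We first compute the worst-case regret of proportional selection with the pooled rule. Let $m=\sum_g\alpha_g\tau_g$, so that $\sum_g\alpha_gY_g\sim N(m,s^2)$. The regret is

$$
\max_S\sum_{g\in S}\alpha_g\tau_g-m\Phi(m/s)
=\max_S\Big[\sum_g\alpha_g(1_{g\in S}-\alpha_S)\tau_g+m\{\alpha_S-\Phi(m/s)\}\Big].
$$

Adding a constant to $\tau$ preserves $\Theta$, leaves the first term in brackets unchanged, and moves $m$ freely. The two terms can therefore be maximized separately. By Hölder duality, the worst-case regret is

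$$
\max_S\{h\,d(\alpha_S)+s\,k(\alpha_S)\}.
\tag{S1}
$$

The empty and full sets each contribute $C_0s$. Hence (S1) equals $C_0s$ if and only if $h\le h_1$.

Next we show that

$$
k(a)\le C_0(2a-1)^2.
\tag{S2}
$$

Since $k(a)=k(1-a)$ and $k(1/2)=0$, assume $b=2a-1\in(0,1]$. Negative $m$ give negative values in the definition of $k$. For $m=bx$ with $x\ge0$, concavity gives $\Phi(bx)-\frac12\ge b\{\Phi(x)-\frac12\}$. Therefore $m\{a-\Phi(m)\}\le b^2x\Phi(-x)\le b^2C_0$. This proves (S2), and hence $h_1>0$.

For $q=\infty$ we have $d(a)=2a(1-a)$, so

$$
h\,d(a)+s\,k(a)\le4a(1-a)\frac h2+\{1-4a(1-a)\}C_0s\le\max\{h/2,\ C_0s\}.
\tag{S3}
$$

Thus $h_1\ge2C_0s$. A set with $\alpha_S=1/2$ gives equality.

For the lower bound, put equal prior mass on $\pm u_0s\mathbf 1$. Under a selection with total size $N'\le N$, the Bayes regret is

$$
u_0s\,\Phi\big(-u_0\sqrt{N'/N}\big)\ge C_0s,
$$

with equality only if $N'=N$. So $H^*(N)\ge C_0s$, and by (S1) equality holds when $h\le h_1$.

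Conversely, suppose $H(\mathbf n)=C_0s$. Then $N'=N$, and a rule attaining $H(\mathbf n)$ is Bayes for this prior. It must therefore, almost everywhere, treat all groups exactly when $\sum_gn_gY_g>0$. Near $\tau=u_0s\mathbf 1$, its regret is

$$
\Big(\sum_g\alpha_g\tau_g\Big)\,\Phi\Big(-\frac{\sum_gn_g\tau_g}{Ns}\Big).
$$

The point $u_0s\mathbf 1$ is interior to $\Theta$ and maximizes this expression over a neighborhood. Setting the gradient to zero gives $\alpha_g\Phi(-u_0)=u_0\phi(u_0)n_g/N$, that is, $n_g=\alpha_gN$. The worst-case regret is then (S1), so $h\le h_1$. This proves both necessity and uniqueness. ∎

### A.2 Proof of Theorem 3.2

Let $Q=\max\{C_0s,B^*(N)\}$. Theorems 2.1 and 3.1 give $Q\le H^*(N)$ and $(1-\gamma)H^*(N)\le Q$. The latter is trivial when $\gamma\ge1$.

Put $\chi=(\sum_g\alpha_g^2)^{1/2}$ and take $t=h\mathbf 1$ in (1). The inequality $\Phi(-x)\ge\frac12-\phi(0)x$ for $x\ge0$, followed by Cauchy–Schwarz, gives

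$$
B^*(N)\ge\frac h2-\frac{\phi(0)h^2\chi\sqrt N}{\sigma}\ge\frac h2\Big(1-\frac{1.68\chi}{\gamma}\Big).
$$

By (S1) and (S3), $H^*(N)\le\max\{h/2,C_0s\}$. Hence $(1-1.68\chi/\gamma)H^*(N)\le Q$ as well. The claim follows because $\min\{\gamma,1.68\chi/\gamma\}\le1.3\sqrt\chi$. ∎

### A.3 Proof of Theorem 3.3

(i) Since $D\le2$, we may assume $\gamma\le1/2$ and $\zeta\le1/4$. By Lemma 2.2(a),

$$
\frac{n_g^\circ}{N}=\frac{\pi_g^{(2)}b_g}{\sum_k\pi_k^{(2)}b_k},\qquad b_g=t_g^4\phi(u_g)^2.
\tag{S4}
$$

Some group $j$ has both the smallest $t_g$ and the largest $u_g$. This follows from Lemma 2.2(b):

- If $q<\infty$ and $\Lambda>0$, then $t_g$ is a decreasing function of $u_g$.
- If $q<\infty$ and $\Lambda=0$, then every $u_g$ equals $u_0$.
- If $q=\infty$, then either every $t_g$ equals $h$, or a group with the smallest $t_g$ has $u_g=u_0$.

Group $j$ has the smallest $b_g$, so $n_j^\circ\le N\pi_j^{(2)}$. Also $t_j\le h$. Hence $u_g^2\le u_j^2\le\zeta<u_0^2$ for all $g$.

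By Lemma 2.2(b) again, the $t_g$ are all equal if $q=\infty$. Otherwise

$$
\frac{\min_gt_g}{\max_gt_g}\ge\{2A(\sqrt\zeta)\}^{1/(q-1)}\ge2A(\sqrt\zeta).
$$

In both cases $\min_gb_g/\max_gb_g\ge\{2A(\sqrt\zeta)\}^4e^{-\zeta}$. For $\zeta\le1/4$ this bound stays away from zero and equals $1-O(\sqrt\zeta)$. Then (S4) gives $n_g^\circ/(N\pi_g^{(2)})=1+O(\sqrt\zeta)$ uniformly in $g$, so $D(\mathbf n^\circ/N,\pi^{(2)})=O(\zeta)$. The result follows from (3) and the triangle inequality for $\sqrt D$.

(ii) Let $\tilde{\mathbf n}=N\pi^{(2/3)}$ and $\tilde t_g=u_0\sigma/\sqrt{\tilde n_g}$, so that $\|\tilde t\|_q=h_2\le h$. By (4),

$$
H(\mathbf n)\ge\sum_g\alpha_g\tilde t_g\,\Phi(-\tilde t_g\sqrt{n_g}/\sigma).
$$

The right side is strictly convex in $\mathbf n$. Its partial derivatives at $\tilde{\mathbf n}$ are $-\alpha_gC_0\sigma/(2\tilde n_g^{3/2})$, which are negative and equal across groups. Its unique minimizer over $\mathcal N$ is therefore $\tilde{\mathbf n}$, with value $C_0\sigma\sum_g\alpha_g/\sqrt{\tilde n_g}$. Under $\tilde{\mathbf n}$, the rule $\delta_g=1\{Y_g>0\}$ has regret at most this value for every $\tau\in\mathbb R^G$. ∎

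### A.4 Proof of Theorem 5.1

Since $0\in V$, the lower bound (4) also holds for $\Theta_V$.

For the upper bound we modify the construction in Theorem 2.1, at first without restricting $\beta$. Let $E=\{g:v_g>0\}$. Outside $E$ we have $\lambda_g=1$. Let $P$ be the projection of $\mathbb R^E$ onto the restriction of $V$ to $E$, orthogonal for the inner product $\sum_{g\in E}v_gx_gy_g$. Extend $P$ by zeros to a $G\times G$ matrix. Then

$$
0\le P_{gg}\le1,\qquad\sum_gP_{gg}\le p,\qquad\sum_gv_gP_{gk}^2=v_kP_{kk}.
$$

Use the selection and statistics

$$
n_g=n_g^\circ+P_{gg}\Big(2\omega\sigma\sqrt{n_g^\circ}+\frac{\beta N}{p}\Big),
\qquad T_g=\lambda_gY_g+(1-\lambda_g)(PY)_g.
$$

Cauchy–Schwarz gives $\sum_gP_{gg}\sqrt{n_g^\circ}\le\sqrt{pN}$. The total size is therefore at most $N(1+13\beta/3)\le N(1+13\beta/6)^2$.

Let $W_g=\sum_kP_{gk}^2\sigma_k^2/n_k$. By (5) and the first inequality in (9),

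$$
\operatorname{Var}T_g
=\{\lambda_g^2+2\lambda_g(1-\lambda_g)P_{gg}\}\frac{\sigma_g^2}{n_g}+(1-\lambda_g)^2W_g
\le\rho_g^2+(1-\lambda_g)^2W_g.
$$

This is at most $(\rho_g+e_g)^2$, where $e_g=(1-\lambda_g)^2W_g/(2\rho_g)$. Add independent centered Gaussian noise to reach that variance, and treat group $g$ if the result is positive.

Apply Lemma 2.3 with $y=\tau-P\tau$. Because $P$ is a weighted least-squares projection, (10) holds with the constant $c$ replaced by an element of $V$ within distance $h$ of $\tau$. The regret is therefore at most $B^*(N)+C_0\sum_g\alpha_ge_g$.

By the identity in (6), $\alpha_g(1-\lambda_g)^2/\rho_g=v_g(1-\lambda_g)/\phi(u_g)\le v_g/0.3$. Hence

$$
C_0\sum_g\alpha_ge_g\le0.3\sum_gv_gW_g
=0.3\sum_k\frac{v_kP_{kk}\sigma_k^2}{n_k}
\le0.3\,\frac{\sigma^2p}{\beta N}\sum_kv_k
=0.3\,\beta h^2\sum_kv_k.
$$

Lemma 2.2(c) with $x=h\mathbf 1$, followed by (a), gives $h^2\sum_kv_k\le B^*(N)$. We have shown that, at every budget,

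$$
H_V^*\big(N(1+13\beta/6)^2\big)\le(1+0.3\beta)B^*(N).
$$

Now let $\beta\le1/10$ and $c=1-13\beta/6$. Apply the last display at the budget $c^2N$, for which $\beta$ becomes $\beta/c$. Lemma 2.2(e) and (a) give $B^*(c^2N)\le B^*(N)/c$, so

$$
H_V^*(N)\le\frac{1+0.3\beta/c}{c}\,B^*(N)\le(1+4\beta)B^*(N).
$$

Finally, (4) and Lemma 2.2(d) give $\mu N\,D(\mathbf n^*/N,\mathbf n^\circ/N)\le4\beta B^*(N)$, which is the last claim. ∎

## B Proof of Lemmas

*Proof of Lemma 2.2.* Let $U=\{t\ge0:\|t\|_q\le h\}$ and

$$
f_g(n,t)=\max_{0\le x\le t}x\,\Phi(-x\sqrt n/\sigma_g),\qquad
F(\mathbf n,t)=\sum_g\alpha_gf_g(n_g,t_g).
$$

Then $B(\mathbf n)=\max_{t\in U}F(\mathbf n,t)$. The maximum defining $f_g$ is attained at $\bar t=\min\{t,u_0\sigma_g/\sqrt n\}$, and

$$
\frac{\partial f_g}{\partial t}=A(\bar t\sqrt n/\sigma_g),\qquad
\frac{\partial f_g}{\partial\sqrt n}=-\frac{\bar t^{\,2}}{\sigma_g}\,\phi(\bar t\sqrt n/\sigma_g).
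\tag{S5}
$$

The first derivative is nonincreasing in $t$, so $f_g$ is concave in $t$. As $n$ grows, $\bar t$ does not increase and $\bar t\sqrt n$ does not decrease. So $f_g$ is convex and nonincreasing in $\sqrt n$, and hence convex in $n$. In particular, $B$ is convex. A continuous convex–concave function on a product of compact convex sets has a saddle point (Sion, 1958). Let $(\mathbf n^\circ,t)$ be a saddle point of $F$ on $\mathcal N\times U$.

Every $t_g$ is positive. Otherwise, raising $t_g$ from $0$ to $\varepsilon$ would gain $\alpha_g\varepsilon/2+o(\varepsilon)$, while feasibility could be restored by multiplying the other coordinates by $1-O(\varepsilon^2)$. Each $f_g(\cdot,t_g)$ is therefore strictly decreasing, with infinite slope at $n=0$. It follows that every $n_g^\circ$ is positive, that the budget is exhausted, and that $-\alpha_g\,\partial f_g/\partial n$ takes a common value $\mu>0$ at $\mathbf n^\circ$.

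Replace each $t_g$ by $\min\{t_g,u_0\sigma_g/\sqrt{n_g^\circ}\}$. By (S5), this changes neither $F(\mathbf n^\circ,t)$ nor its gradient in $\mathbf n$ at $\mathbf n^\circ$. By convexity the pair is still a saddle point, and now $u_g\le u_0$.

(a) The first two identities follow from the saddle value and (S5). Subtracting the second, summed over $g$, from the first gives the third.

(b) The first two statements are the optimality conditions for maximizing $F(\mathbf n^\circ,\cdot)$ over $U$. The bound on $A(u_g)/t_g$ is immediate if $q=\infty$ or $\Lambda=0$. If $\Lambda>0$, then $\|t\|_q=h$, so the largest coordinate $t_j$ is at least $h$. Since $q\ge2$,

$$
\frac{A(u_g)}{t_g}=\Lambda t_g^{q-2}\le\Lambda t_j^{q-2}=\frac{A(u_j)}{t_j}\le\frac1{2h}.
$$

(c) The set $\{(x_g^2)_g:x\in U\}$ is convex because $q\ge2$. In these squared coordinates, $F(\mathbf n^\circ,\cdot)$ has gradient $v/2$ at its maximizer $(t_g^2)_g$. The claim is the first-order condition at that point.

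(d) Convexity in $\sqrt n$ gives

$$
\alpha_gf_g(n_g,t_g)\ge\alpha_gf_g(n_g^\circ,t_g)-2\mu\sqrt{n_g^\circ}\,\big(\sqrt{n_g}-\sqrt{n_g^\circ}\big).
$$

Summing over $g$ and using $\sum_gn_g\le N=\sum_gn_g^\circ$,

$$
B(\mathbf n)-B^*(N)\ge2\mu\Big(N-\sum_g\sqrt{n_gn_g^\circ}\Big)\ge\mu\sum_g\big(\sqrt{n_g}-\sqrt{n_g^\circ}\big)^2.
$$

This also shows that $\mathbf n^\circ$ is the unique minimizer.

(e) We have $F(c^2\mathbf n^\circ,x)=F(\mathbf n^\circ,cx)/c$. For $x\in U$, the first-order condition on $U$ and part (a) give

$$
\sum_g\alpha_gA(u_g)x_g\le\sum_g\alpha_gA(u_g)t_g=B^*(N)-2\mu N.
$$

By concavity,

$$
F(\mathbf n^\circ,cx)\le B^*(N)+\sum_g\alpha_gA(u_g)(cx_g-t_g)\le cB^*(N)+2\mu N(1-c).
$$

Dividing by $c$ and maximizing over $x\in U$ bounds $B(c^2\mathbf n^\circ)$, and hence $B^*(c^2N)$, as claimed. ∎

*Proof of Lemma 2.3.* By scaling we may take $t=1$. Let $M(x)=\Phi(-x)/\phi(x)$ be Mills' ratio, which satisfies $M'(x)=xM(x)-1<0$. Define

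$$
K(z)=\max_{x\in\mathbb R}\,(z+x)\,\Phi(-x).
$$

The maximizer $x(z)$ is the unique solution of $M(x)-x=z$. It is smooth, with $x'(z)=1/\{M'(x(z))-1\}\in(-1,0)$. Consequently

$$
K'(z)=\Phi(-x(z)),\qquad0<K''(z)\le\phi(0),\qquad K(0)=C_0.
\tag{S6}
$$

Let $b=(1-\lambda)|y|$ be the absolute bias of $T$. The regret is at most

$$
|\tau|\,\Phi\Big(\frac{b-|\tau|}{\rho+e}\Big)\le(\rho+e)\,K\Big(\frac b{\rho+e}\Big)\le\rho K(b/\rho)+C_0e,
$$

where the last step uses the convexity of $K$.

It remains to bound $\rho K(b/\rho)$. We have $\rho=1/M(u)$ and $\lambda=u/M(u)$. Put

$$
z_0=\frac{1-\lambda}{\rho}=M(u)-u=\frac{A(u)}{\phi(u)}.
$$

Then $b/\rho=z_0|y|$ and $x(z_0)=u$. Therefore

$$
\rho K(z_0)=\Phi(-u),\qquad\rho z_0K'(z_0)=(1-\lambda)\Phi(-u)=A(u).
$$

Since $M(u)\le M(0)<2$ and $u<1$, we have $\lambda\ge u/2\ge u^2/2$, and so $1-\lambda\le e^{-u^2/2}$. This gives

$$
\rho z_0^2\,\phi(0)=(1-\lambda)A(u)\,e^{u^2/2}\le A(u).
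$$

Taylor's theorem at $z_0$, with (S6), now yields

$$
\rho K(z_0|y|)\le\Phi(-u)+A(u)(|y|-1)+\frac{A(u)}2(|y|-1)^2=\Phi(-u)+\frac{A(u)}2(y^2-1).
$$

This proves the lemma. ∎
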